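# On the approximate solution, in polynomial time, of monotone variational inequalities with polynomial data of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a variational inequality problem (VIP) whose operator is a polynomial map, monotone on the whole space, and whose domain is given by any number of convex polynomial inequalities. The coefficients are rational and the degree is fixed. Neither a constraint qualification nor a bound on the solutions is assumed, and every approximate solution may have doubly exponential norm. We show that, in time polynomial in the length of the data and in $\log(1/\delta)$, one can either establish that the VIP has no solution or compute a point that satisfies, with absolute error $\delta$, both the constraints and Minty's inequality on the whole domain. The point is given as a short sum of rational vectors multiplied by powers of two. A corresponding result follows for convex polynomial programs of fixed degree, including convex quadratically constrained programs. The method regularizes the associated mixed complementarity problem and scales it so that the cost grows only polynomially in $\log\log(1/\varepsilon)$, where $\varepsilon$ is the regularizing parameter.

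**Keywords.** Variational inequalities, complementarity, regularization, inexact solutions, convex polynomial programming, polynomial time.

**AMS:** 90C33, 90C25, 90C60

## 1 Introduction

Monotone variational inequalities provide a common model for convex programs, zero-sum games and many equilibrium problems. See [12]. Here the variational inequality problem (VIP) consists of finding $x\in\Omega$ such that

$$\langle F(x),z-x\rangle\ge 0\quad\text{for all } z\in\Omega, \tag{1}$$

where

$$\Omega=\{x\in\mathbb R^n \mid g(x)\le 0\}, \tag{2}$$

$F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^p$. Bounds and linear equations are included among the inequalities. We assume that $F$ and $g$ are polynomial maps with rational coefficients and degree at most a fixed number $D\ge2$, that $F$ is monotone on $\mathbb R^n$, and that each $g_i$ is convex on $\mathbb R^n$. The last two properties are promised, since testing them is NP-hard [2]. The binary length of the data is denoted by $L\ge n+p$, and time is measured in the Turing model.

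We say that the VIP is *feasible* if there is $\bar x\in\Omega$ such that $\langle F(\bar x),\cdot\rangle$ is bounded below on $\Omega$. On the positive orthant this is the usual condition $\bar x\ge0$, $F(\bar x)\ge0$. Every solvable VIP is feasible. Let

$$\Theta(x,y;z)=\langle F(z),x-z\rangle-\langle y,g(z)\rangle. \tag{3}$$

A pair $(x,y)$ will be called a *$\delta$-solution* if

$$y\ge0,\qquad g_i(x)\le\delta\ \text{ for all } i,\qquad \Theta(x,y;z)\le\delta\ \text{ for all } z\in\mathbb R^n. \tag{4}$$

In that case $\langle F(z),x-z\rangle\le\delta$ for every $z\in\Omega$, which is Minty's form of (1) with error $\delta$. As $\delta\to0$, every limit point of such points $x$ solves the VIP.

Andreani, Martínez and Svaiter [4] reduced the VIP to a monotone mixed complementarity problem (MCP), under a constraint qualification. They proved that inexact solutions of the regularized MCP stay bounded when a solution exists. Their aim was to dispense with artificial bounds, and they left open how the regularizing homotopy should be traced. The same boundedness problem arises in complexity theory. Cutting plane methods solve monotone problems in time polynomial in $\log(R/\delta)$, where $R$ is the radius of the region searched [3, 9, 15, 18]. With linear constraints, $\log R$ can be taken polynomial in $L$ for convex quadratic objectives [13]. Slot, Steurer and Wiedmer [21] recently proved the same for convex polynomial objectives of arbitrary degree.

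Nonlinear constraints make such a bound impossible. In Khachiyan's system

$$x_0\ge3,\qquad x_i\ge x_{i-1}^2,\quad i=1,\dots,n, \tag{5}$$

every point that violates the constraints by at most $1/2$ has $x_n\ge2^{2^n}$. See [7, 19] for related examples. In [19] it is shown that, for certain semidefinite systems, the existence of very large solutions can be certified in polynomial space. To write such points we use *lacunary vectors*

$$2^{q_1}d_1+\dots+2^{q_k}d_k, \tag{6}$$

where the $d_j$ are rational vectors and the integers $q_j$ are written in binary. A short representation is not enough, because a cutting plane method started from a ball of radius $2^{2^n}$ has only an exponential bound on its number of steps.

In this paper we prove that, under the assumptions above, one can either compute a lacunary $\delta$-solution or establish that the VIP is not feasible, in time polynomial in $L$ and $\log(1/\delta)$. The number of nonlinear constraints is arbitrary, $\Omega$ may be unbounded, and Lagrange multipliers need not exist. For a convex polynomial program of fixed degree that is feasible and bounded below, this gives a point with $g_i(x)\le\delta$ and $f(x)\le\inf_\Omega f+\delta$. To our knowledge, this is new even for a linear objective and convex quadratic constraints.

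The proof follows the regularizing homotopy down to doubly exponentially small values of the parameter $\varepsilon$. We show that the orders of magnitude of the unknowns are given by an approximate fixed point of a contraction, which can be evaluated by linear programming. In the corresponding scaled variables, the regularized MCP has data and solutions of singly exponential size, whatever the value of $\varepsilon$. The errors committed in solving it may still be huge in the original variables. However, if $\varepsilon$ is chosen by a discrepancy principle [17], they are smaller than the gain produced by violating the constraints by a fraction of $\delta$.

Section 2 puts the VIP in a standard form. In Section 3 we construct the scaling of the regularized MCP. The complexity results are proved in Section 4, and their limits are discussed in Section 5.

## 2 Reduction of the VIP to a standard form

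Norms are Euclidean unless otherwise indicated. The letter $c$ denotes positive constants that depend only on $D$. The letter $C$ denotes numbers between $1$ and $2^{\mathrm{poly}(L)}$, where the polynomial depends only on $D$. Both may change from one occurrence to the next. They never depend on $\varepsilon$ or on the accuracy, and the algorithm can fix them in advance. Empty vectors and matrices are allowed.

Let $\mathcal M_n$ be the closed cone of monotone polynomial maps $H:\mathbb R^n\to\mathbb R^n$ of degree at most $D$ such that $H(0)=0$ and $H'(0)$ is symmetric. We write $Q_H(d)=\langle H(d),d\rangle\ge0$. The symmetric part of $H'(x)$, which is positive semidefinite, is denoted by $S_H(x)$.

**Lemma 1.** *(a) If $H\in\mathcal M_n$ and $Q_H(d)=0$, then $H'(x)d=H'(x)^Td=0$ for all $x$.*

*(b) A subset of $\mathcal M_n$ on which $Q_H(e_1)+\dots+Q_H(e_n)$ is bounded has bounded coefficients.*

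*Proof.* The polynomial $t\mapsto\langle H(td),d\rangle$ is nondecreasing and vanishes at $0$ and $1$, so it is zero. Hence the nonnegative function $x\mapsto\langle H(x)-H(td),x-td\rangle$ vanishes at $x=0$, and so does its gradient. This gives $H(td)=-tH'(0)^Td$. Differentiating in $t$ and using the symmetry of $H'(0)$, we get $H'(0)d=0$ and $H(td)=0$.

Now $\langle H(x),x-td\rangle\ge0$ for all $t$, so $\langle H(x),d\rangle=0$ for all $x$. Thus $H'(x)^Td=0$. Since $S_H(x)$ is positive semidefinite, $S_H(x)d=0$, and (a) follows.

By (a), the linear functional in (b) is positive on $\mathcal M_n\setminus\{0\}$. So it has a positive minimum on the maps of $\mathcal M_n$ with unit coefficient norm. $\square$

The next lemma extends the decomposition of convex polynomials of [21] in two ways: it applies to monotone maps, and its constants are uniform over all scales. The last step of the proof uses an idea of [1].

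**Lemma 2.** *Let $H\in\mathcal M_n$ have rational coefficients of length polynomial in $L$. One can compute in polynomial time a rational $r\times n$ matrix $E$, a rational map $\tilde H\in\mathcal M_r$ and integers $2\le k_j\le D+1$, $j=1,\dots,r$, such that $H(x)=E^T\tilde H(Ex)$ and the following holds.*

*Let $\sigma\ge1$, let $\Delta$ be diagonal with $\sigma^{1/k_j}/4\le\Delta_{jj}\le4\sigma^{1/k_j}$, and put $\hat H(v)=\sigma^{-1}\Delta\tilde H(\Delta v)$. Then the coefficients of $\hat H$ are bounded by $C$ and*

$$\langle\hat H(v),v-u\rangle\ge\frac{\|v\|^2}{C(1+\|u\|)^c}-C(1+\|u\|)^c\quad\text{for all } u,v\in\mathbb R^r. \tag{7}$$

*If $H$ is a gradient, so is $\tilde H$.*

*Proof.* Let $W_k$ be the set of vectors $d$ such that $Q_H(td)$ has degree at most $k$ in $t$. Then $W_{D+1}=\mathbb R^n$. Suppose that $k\ge2$ and that $W_k$ is a subspace with rational basis matrix $V$. For $t\ge1$, the maps $v\mapsto t^{1-k}V^TH(tVv)$ satisfy the hypothesis of Lemma 1(b). So $V^TH(Vv)$ has degree at most $k-1$, and its homogeneous part $H^*$ of degree $k-1$ belongs to the cone, being the limit of those maps.

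We have $Vv\in W_{k-1}$ exactly when $Q_{H^*}(v)=0$. By Lemma 1(a), this is equivalent to $(H^*)'(x)v=0$ for all $x$, which is a rational linear system in $v$. Thus all the $W_k$ are subspaces, and they are computed in $D$ steps of linear algebra. Note that $Q_H=0$ on $W_1$.

Choose a rational basis of $\mathbb R^n$ adapted to $W_1\subset\dots\subset W_{D+1}$. From now on, let the columns of $V$ be the basis vectors outside $W_1$, and let $k_j$ be the least $k$ with $Ve_j\in W_k$. Let $Ex$ list the corresponding coordinates of $x$, and put $\tilde H(u)=V^TH(Vu)$. By Lemma 1(a), $H$ is invariant along $W_1$ and its values are orthogonal to $W_1$. So $H(x)=E^T\tilde H(Ex)$.

It suffices to treat $\Delta_{jj}=\sigma^{1/k_j}$, since the general case differs by a bounded diagonal change of variables. The numbers $Q_{\hat H}(e_j)=\sigma^{-1}Q_H(\sigma^{1/k_j}Ve_j)$ are bounded for $\sigma\ge1$. By Lemma 1(b), the coefficients of $\hat H$ remain bounded as $\sigma\to\infty$. Therefore every monomial $v^\beta$ of the $l$-th component of $\tilde H$ satisfies

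$$1/k_l+\mathrm{wt}(\beta)\le1,\qquad\text{where } \mathrm{wt}(\beta)=\sum_j\beta_j/k_j. \tag{8}$$

So the coefficients of $\hat H$ are no larger in absolute value than those of $\tilde H$.

Let $|P|$ denote the largest absolute value of a coefficient of a polynomial vector $P$. We claim that

$$\|d\|\le C\,|S_{\hat H}(\cdot)d|\quad\text{for all } d\in\mathbb R^r. \tag{9}$$

Let $s_{lj\beta}$ be the coefficient of $v^\beta$ in $[S_{\tilde H}(v)]_{lj}$. Fix $k$ and consider the pairs $(l,\beta)$ with $1/k_l+\mathrm{wt}(\beta)=1-1/k$. By (8), for such a pair the coefficient of $v^\beta$ in $[S_{\hat H}(v)d]_l$ is

$$\sum_{k_j=k}s_{lj\beta}d_j+\sum_{k_j>k}\sigma^{1/k_j-1/k}s_{lj\beta}d_j.$$

The rational matrix formed by the first sums has full column rank. Indeed, if $d\ne0$ is supported on $\{j\mid k_j=k\}$, then $Vd\in W_k\setminus W_{k-1}$. So the coefficient of $t^{k-2}$ in $\langle S_{\tilde H}(td)d,d\rangle$ is nonzero, and this coefficient is a linear combination of those sums. The least singular value of the matrix is therefore at least $1/C$. Descending induction on $k$ proves (9).

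Finally, a polynomial of degree at most $D$ that is nonnegative on $[0,1]$ has an integral at least $c$ times its value at $0$. Hence, for all $\zeta$ and $v$,

$$\langle\hat H(v)-\hat H(\zeta),v-\zeta\rangle\ge c\,\langle S_{\hat H}(\zeta)(v-\zeta),v-\zeta\rangle.$$

Averaging over $\zeta$ in the cube $u+[-1,1]^r$, we obtain

$$\langle\hat H(v),v-u\rangle\ge c\operatorname{mean}\langle S_{\hat H}(\zeta)v,v\rangle-C(1+\|u\|)^c(1+\|v\|).$$

A positive semidefinite matrix $S$ satisfies $\|Sv\|^2\le\|S\|\langle Sv,v\rangle$. Moreover, expansion in Legendre polynomials shows that $|P|^2\le C(1+\|u\|)^c\operatorname{mean}\|P(\zeta)\|^2$ when $P$ has degree at most $D$. These two facts and (9) give (7). $\square$

Let $h=F(0)$, let $A$ be the skew-symmetric part of $F'(0)$, and let $a=g(0)$. Let $B=g'(0)$, with rows $b_i$. Applying Lemma 2 to $F(x)-h-Ax$ and to each $\nabla g_i(x)-b_i$, we write

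$$F(x)=h+Ax+E_0^TH_0(E_0x),\qquad g_i(x)=a_i+\langle b_i,x\rangle+\varphi_i(E_ix), \tag{10}$$

where $\varphi_i\ge0$, $\varphi_i(0)=0$ and $H_i=\nabla\varphi_i$. For $\sigma$ and $\Delta$ as in Lemma 2, the function $\hat\varphi_i(v)=\sigma^{-1}\varphi_i(\Delta v)$ has gradient $\hat H_i$, and $\hat\varphi_i(v)\ge\langle\hat H_i(v/2),v/2\rangle$. So

$$\hat\varphi_i(v)\ge\|v\|^2/C-C\ \text{ for all } v,\qquad \hat\varphi_i(v)\le C\|v\|^2\ \text{ if } \|v\|\le1. \tag{11}$$

From now on, $E$ is the $r\times n$ matrix obtained by stacking $E_0,\dots,E_p$. Row $j$ belongs to block $i(j)$ and carries the integer $k_j$. The blocks of $u\in\mathbb R^r$ are denoted by $u^0,\dots,u^p$. Define

$$\mathcal A=\{(x,y,w)\in\mathbb R^{n+p+r}\mid h+Ax+B^Ty+E^Tw=0\}. \tag{12}$$

With each point of $\mathcal A$ we associate $u=Ex$ and $s=-a-Bx$. Since $\langle Az,x-z\rangle=\langle Ax,x-z\rangle$, substitution in (3) gives, on $\mathcal A$,

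$$\Theta(x,y;z)=\langle H_0(E_0z),u^0-E_0z\rangle-\sum_{i=1}^py_i\varphi_i(E_iz)-\langle w,u-Ez\rangle+\langle y,s\rangle. \tag{13}$$

We now delete constraints along recession directions, as in the proofs of the Frank–Wolfe theorems of [6, 14].

**Lemma 3.** *In polynomial time one can either establish that the VIP is not feasible, or delete some constraints so that the remaining problem has the following properties.*

*(a) $\mathcal A$ contains a computed rational point $(\check x,\check y,\check w)$ with $\check y>0$.*

*(b) If the original VIP is feasible, $\mathcal A$ contains a point with $y\ge0$ and $g(x)\le0$.*

*(c) A lacunary $\delta$-solution can be converted, in polynomial time, into a lacunary $\delta$-solution of the original VIP.*

*Proof.* Let $\mathcal A_+$ be the part of $\mathcal A$ where $y\ge0$. Suppose that the current VIP is feasible, with point $\bar x$. Then $(\bar x,y,w)\in\mathcal A_+$ for some $y,w$. Otherwise Farkas' lemma would give $d$ with $Ed=0$, $Bd\le0$ and $\langle F(\bar x),d\rangle=\langle h+A\bar x,d\rangle<0$, and the ray $\bar x+td$, $t\ge 0$, would lie in $\Omega$. So we stop if $\mathcal A_+$ is empty.

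If some $y_i$ vanishes on all of $\mathcal A_+$, linear programming duality gives a rational $d$ with

$$Ad=0,\quad Ed=0,\quad\langle h,d\rangle=0,\quad Bd\le0,\quad\langle b_i,d\rangle\le-1.$$

Then $\langle F(z),d\rangle=0$ for all $z$. Along $d$, no constraint increases and $g_i$ decreases at least at unit rate. Delete constraint $i$ together with the block $E_i$. Every point of the enlarged domain can be moved along $d$ into the previous one, so feasibility is preserved.

When no further deletion is possible, each $y_i$ is positive at some point of $\mathcal A_+$, and an average of such points gives (a). Property (b) was proved in the first paragraph.

For (c), restore the constraints in reverse order. Set $y_i=0$ and replace $x$ by $x+2^{q'}d$, which does not change $\Theta$. If $\|x\|\le2^q$ with $q\ge0$, then $q'=Dq+\lceil\log_2C\rceil$ makes $g_i$ nonpositive. There are at most $p$ such steps, so the exponents keep polynomial length. $\square$

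Until Theorem 3 we assume that this reduction has been carried out and that (a) holds.

## 3 Scaling of the regularized MCP

Let $T\ge0$ be an integer and $\varepsilon=2^{-T}$. We regularize the multiplier block of the MCP of [4], and call MCP($T$) the problem

$$F(x)+g'(x)^Ty=0,\qquad y\ge0,\qquad\varepsilon y-g(x)\ge0,\qquad\langle y,\varepsilon y-g(x)\rangle=0. \tag{14}$$

We look for exponents $m_j$ and $\alpha_i$ such that the natural units of $u_j$, $w_j$, $s_i$, $y_i$ are $2^{m_j}$, $2^{T-m_j}$, $2^{\alpha_i}$, $2^{T-\alpha_i}$, respectively.

Given $m\in\{0,\dots,T\}^r$ and $\lambda\in\{1,\dots,T\}$, let $K_\lambda(m)$ be the cone of triples $(x,y,w)$ such that

$$\begin{gathered}Ax+B^Ty+E^Tw=0,\qquad y\ge0,\qquad Bx\le0,\\ [Ex]_j=0\ \text{ if } m_j<\lambda,\qquad w_j=0\ \text{ if } T-m_j<\lambda.\end{gathered} \tag{15}$$

These cones decrease as $\lambda$ increases. Let $\Phi_i(m)$ be the largest $\lambda$ for which $K_\lambda(m)$ contains a point with $\langle b_i,x\rangle<0$, and put $\Phi_i(m)=0$ if there is none. It is computed by bisection on $\lambda$, using linear programs whose length is polynomial in $L$.

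Part (a) of the next lemma is a version of the strict complementarity theorem of [10] that relates two different scales.

**Lemma 4.** *(a) $K_\lambda(m)$ contains a point with $y_i>0$ if, and only if, $\lambda\le T-\Phi_i(m)$.*

*(b) $\|\Phi(m)-\Phi(m')\|_\infty\le\|m-m'\|_\infty$.*

*Proof.* Put $\mu=T+1-\lambda$. In $K_\lambda(m)$ the condition on $w$ says that $w_j=0$ if $m_j\ge\mu$, and in $K_\mu(m)$ it says that $w_j=0$ if $m_j\ge\lambda$. So, for $(x,y,w)\in K_\lambda(m)$ and $(x',y',w')\in K_\mu(m)$, we have $\langle Ex',w\rangle=\langle Ex,w'\rangle=0$. Multiply the two equations in (15) by $x'$ and $x$, respectively, and add them. Since $A$ is skew-symmetric,

$$\langle Bx',y\rangle+\langle Bx,y'\rangle=0.$$

All the terms of these sums are nonpositive, so $y_i>0$ and $\langle b_i,x'\rangle<0$ cannot both hold. Thus $y_i>0$ implies $\mu>\Phi_i(m)$, that is, $\lambda\le T-\Phi_i(m)$.

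Conversely, if $\mu>\Phi_i(m)$, then $\langle b_i,x'\rangle\ge0$ on $K_\mu(m)$. By Farkas' lemma there are $x$, $y\ge0$, $s\ge0$ and $w$, with $w_j=0$ for $m_j\ge\mu$, such that

$$\langle b_i,x'\rangle=\langle x,Ax'+B^Ty'+E^Tw'\rangle+\langle s,y'\rangle-\langle y,Bx'\rangle-\langle w,Ex'\rangle$$

for all $x'$, $y'$ and all $w'$ supported on $\{j\mid m_j<\lambda\}$. Comparing coefficients, we find that $(x,y+e_i,w)\in K_\lambda(m)$.

For (b), let $t=\|m-m'\|_\infty$. By (15), $K_{\lambda+t}(m')\subset K_\lambda(m)$ whenever $\lambda+t\le T$. Hence $\Phi_i(m)\ge\Phi_i(m')-t$, and the roles of $m$ and $m'$ can be exchanged. $\square$

By Lemma 2, the unit of $u_j$ should be the $k_j$-th root of the unit of its block. Accordingly, put $\alpha_0=T$, start from $\alpha_1=\dots=\alpha_p=0$, and repeat

$$m_j\leftarrow\lfloor\alpha_{i(j)}/k_j\rfloor\quad(j=1,\dots,r),\qquad\alpha_i\leftarrow\Phi_i(m)\quad(i=1,\dots,p). \tag{16}$$

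Since $k_j\ge2$, Lemma 4(b) shows that a change of $t$ in $\alpha$, in the maximum norm, is followed by a change of at most $\lceil t/2\rceil$. After $O(\log(T+2))$ iterations the change is at most $1$. We then have

$$\alpha_i=\Phi_i(m)\quad(i=1,\dots,p),\qquad|m_j-\alpha_{i(j)}/k_j|\le2\quad(j=1,\dots,r). \tag{17}$$

A contraction in logarithmic scale is used in a similar way in the computation of Lewis weights [8]. For the minimization of $x_n$ subject to (5), the iteration assigns to the constraint on $x_i$ an exponent close to $T/2^{n-i}$.

Fix $m$ and $\alpha$ satisfying (17). For a point of $\mathcal A$ define

$$\hat u_j=2^{-m_j}u_j,\qquad\hat w_j=2^{m_j-T}w_j,\qquad\hat s_i=2^{-\alpha_i}s_i,\qquad\hat y_i=2^{\alpha_i-T}y_i, \tag{18}$$

and put $\xi=(\hat u,\hat y)$ and $\omega=(-\hat w,\hat s)$. These are vectors of $\mathbb R^N$, where $N=r+p$. Let $\Gamma$ be the affine space formed by all such pairs $(\xi,\omega)$. By (12) and the skew-symmetry of $A$,

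$$\langle\xi-\xi',\omega-\omega'\rangle=0\quad\text{for all } (\xi,\omega),(\xi',\omega')\in\Gamma. \tag{19}$$

Let $\mathcal N=\ker A\cap\ker B\cap\ker E$. The matrix $[A,B^T,E^T]$ has rank $n-\dim\mathcal N$, so $\dim\mathcal A=N+\dim\mathcal N$. Two points of $\mathcal A$ give the same pair exactly when they differ by an element of $\mathcal N\times\{0\}$. Hence $\dim\Gamma=N$.

Let $\hat H_i$ and $\hat\varphi_i$ be scaled with $\sigma=2^{\alpha_i}$ and $\Delta_{jj}=2^{m_j}$. By (17), Lemma 2 and (11) apply. On the generalized box $Z=\mathbb R^r\times\mathbb R^p_+$ define

$$\Psi(\xi)=\Big(\hat H_0(\hat u^0),\ \big(\hat y_i\hat H_i(\hat u^i)\big)_{i=1}^p,\ \big(4^{-\alpha_i}\hat y_i-\hat\varphi_i(\hat u^i)\big)_{i=1}^p\Big).$$

The coefficients of $\Psi$ are bounded by $C$. The monotonicity of $\hat H_0$ and the convexity of the $\hat\varphi_i$ give, as in [4, Theorem 2],

$$\langle\Psi(\xi)-\Psi(\xi'),\xi-\xi'\rangle\ge\sum_{i=1}^p4^{-\alpha_i}(\hat y_i-\hat y_i')^2=\varepsilon^2\|y-y'\|^2\quad\text{for all }\xi,\xi'\in Z. \tag{20}$$

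For a point of $\mathcal A$, write $v=\omega+\Psi(\xi)=(v_u,v_y)\in\mathbb R^r\times\mathbb R^p$. Then

$$[v_y]_i=2^{-\alpha_i}(\varepsilon y_i-g_i(x)). \tag{21}$$

The equation $v_u=0$ says that $w^0=H_0(u^0)$ and $w^i=y_iH_i(u^i)$, and so it implies $F(x)+g'(x)^Ty=0$. Therefore $(x,y)$ solves MCP($T$) if

$$\xi\in Z,\qquad v_u=0,\qquad v_y\ge0,\qquad\langle v_y,\hat y\rangle=0. \tag{22}$$

Finally, for $z\in\mathbb R^n$ let $\xi_z\in Z$ have components $2^{-m_j}[Ez]_j$, followed by $p$ zeros. Then (13) becomes

$$\varepsilon\,\Theta(x,y;z)=\langle\omega+\Psi(\xi_z),\xi-\xi_z\rangle. \tag{23}$$

The purpose of (17) is to provide an interior point whose constants do not depend on $T$.

**Lemma 5.** *In time polynomial in $L$ and $\log(T+2)$ one can compute a lacunary point $(x^\circ,y^\circ,w^\circ)\in\mathcal A$ such that*

$$\|\xi^\circ\|+\|\omega^\circ\|\le C,\qquad\hat y_i^\circ\ge1/C,\qquad g_i(x^\circ)\le C-2^{\alpha_i}/C \tag{24}$$

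*for all $i$, and*

$$\langle\omega^\circ+\Psi(\xi),\xi-\xi^\circ\rangle\ge\|\xi\|/C-C\quad\text{for all }\xi\in Z. \tag{25}$$

*Proof.* For each $i$ with $\alpha_i\ge1$, take a point of $K_{\alpha_i}(m)$ with $\langle b_i,x\rangle\le-1$. For each $i$ with $\alpha_i<T$, take a point of $K_{T-\alpha_i}(m)$ with $y_i\ge1$, which exists by Lemma 4(a). Linear programming gives rational points of norm at most $C$. Multiply each point taken from $K_\lambda(m)$ by $2^\lambda$, and call the sum $(d_x,d_y,d_w)$.

Consider a point of $K_\lambda(m)$. By (15), (17) and Lemma 4(a), the quantities $[Ex]_j$, $w_j$, $\langle b_i,x\rangle$, $y_i$ can be nonzero only if $\lambda$ is at most $m_j$, $T-m_j$, $\alpha_i$, $T-\alpha_i$, respectively. So the contribution of the sum to each coordinate in (18) is bounded by $C$. Moreover, $d_y\ge0$ and

$$\langle b_i,d_x\rangle\le1-2^{\alpha_i},\qquad[d_y]_i\ge2^{T-\alpha_i}\ \text{ if }\alpha_i<T.$$

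Put $(x^\circ,y^\circ,w^\circ)=(\check x,\check y,\check w)+t(d_x,d_y,d_w)$, where $t=1/C$ is small. All the units in (18) are at least $1$, so the first inequality in (24) holds. The second follows from the bound on $d_y$ if $\alpha_i<T$, and from $\check y_i\ge1/C$ if $\alpha_i=T$. By convexity and (11),

$$\varphi_i(E_ix^\circ)\le\tfrac12\varphi_i(2E_i\check x)+\tfrac12\varphi_i(2tE_id_x)\le C+Ct^22^{\alpha_i}.$$

Hence $g_i(x^\circ)\le C-(t-Ct^2)2^{\alpha_i}$, which gives the third inequality.

We prove (25) block by block. By (7), block $0$ contributes at least $\|\hat u^0\|-C$. For $i\ge1$, convexity gives $\langle\hat H_i(\hat u^i),\hat u^i-\hat u^{\circ i}\rangle-\hat\varphi_i(\hat u^i)\ge-\hat\varphi_i(\hat u^{\circ i})$. So the terms involving $\hat u^i$ and $\hat y_i$ contribute at least

$$-2^{-\alpha_i}g_i(x^\circ)\,\hat y_i+4^{-\alpha_i}\hat y_i(\hat y_i-\hat y_i^\circ)+\hat y_i^\circ\hat\varphi_i(\hat u^i)-C(1+\|\hat u^i\|).$$

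Put $\kappa=2^{-\alpha_i}\hat y_i$. By (24), the first two terms add up to at least $\hat y_i/C+\kappa^2-C\kappa$, and $\kappa^2-C\kappa\ge-C^2$. By (11), the other two add up to at least $\|\hat u^i\|-C$. Summing over the blocks, we obtain (25). $\square$

**Theorem 1.** *Under property (a) of Lemma 3, for every $T\ge0$ there is a point of $\mathcal A$ whose scaled coordinates $(\xi^*,\omega^*)$ satisfy (22) and $\|\xi^*\|+\|\omega^*\|\le C$. In particular, MCP($T$) is solvable.*

*Proof.* We use two classical results. A monotone operator on $\mathbb R^N$ is maximal exactly when its sum with a positive multiple of the identity is onto [16]. A continuous monotone map on a closed convex set plus the normal cone of that set is maximal monotone, and so is the sum of two maximal monotone operators when the domain of one meets the interior of the domain of the other [20].

Regard $\Gamma$ as the graph of an operator $\xi\mapsto\omega$. By (19), it is monotone and the affine map $(\xi,\omega)\mapsto\xi+\omega$ is injective on $\Gamma$. Since $\dim\Gamma=N$, this map is onto, so the operator is maximal. Let $N_Z$ be the normal cone of $Z$. As $\xi^\circ$ is interior to $Z$, the operator $\mathcal T=\Gamma+\Psi+N_Z$ is maximal monotone. By (19) and (25),

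$$\langle\zeta,\xi-\xi^\circ\rangle\ge\|\xi\|/C-C\quad\text{for all }\zeta\in\mathcal T(\xi).$$

For each $t>0$ there is $\xi_t$ with $-t(\xi_t-\xi^\circ)\in\mathcal T(\xi_t)$, and the last inequality gives $\|\xi_t\|\le C$. A limit point $\xi^*$ as $t\to0$ is a zero of $\mathcal T$, which means that (22) holds for some $\omega^*$.

Finally, by (22), (19) and (25),

$$\langle v_y^*,\hat y^\circ\rangle=-\langle v^*,\xi^*-\xi^\circ\rangle=-\langle\omega^\circ+\Psi(\xi^*),\xi^*-\xi^\circ\rangle\le C.$$

Since $v^*_y\ge0$ and $\hat y_i^\circ\ge1/C$, both $v^*$ and $\omega^*=v^*-\Psi(\xi^*)$ are bounded by $C$. $\square$

## 4 Complexity under positive perturbations

We first compute an inexact solution of (22), with an error measure of the type used in [4]. The cuts are those of hyperplane projection methods [22], and the ordering of the variables by their scales is inspired by [24].

**Lemma 6.** *Given a rational $\rho\in(0,1)$, one can compute, in time polynomial in $L$, $\log(T+2)$ and the length of $\rho$, a lacunary point of $\mathcal A$ such that*

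$$\xi\in Z,\qquad\|\xi\|\le C,\qquad\|v_u\|\le\rho,\qquad[v_y]_i\ge-\rho\ \text{ for all } i,\qquad\langle v_y,\hat y\rangle\le\rho. \tag{26}$$

*Proof.* The $2N$ quantities $u_j,w_j,s_i,y_i$ are rational affine functions on $\mathcal A$. Order them by increasing unit, and keep each one whose linear part is independent of those already kept. Exactly $N$ are kept. Every linear part is a combination, with rational coefficients bounded by $C$, of kept ones whose units are not larger than its own.

Let $\pi\in\mathbb R^N$ list the kept scaled coordinates minus their values at the point of Lemma 5. Then $\Gamma$ is parametrized by

$$(\xi,\omega)=(\xi^\circ,\omega^\circ)+M\pi,\qquad\|M\|\le C.$$

For rational $\pi$, linear algebra gives a corresponding lacunary point of $\mathcal A$. The point of Theorem 1 has a parameter $\pi^*$ with $\|\pi^*\|\le C_0$, where $C_0$ is a number of type $C$.

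The entries of $M$, $\xi^\circ$, $\omega^\circ$ and the coefficients of $\Psi$ are short sums of terms $2^qd$, each bounded by $C$. Discarding negligible terms, we can approximate them within $2^{-k}$ in time polynomial in $L$, $\log(T+2)$ and $k$.

For $\xi'\in Z$, let $\psi(\pi;\xi')=\langle\omega+\Psi(\xi'),\xi-\xi'\rangle$. By (19), this function is affine in $\pi$. By (20) and (22), $\psi(\pi^*;\xi')\le0$.

Choose $\gamma=1/C$ such that, whenever $\|\pi\|\le C_0+1$, we have $\gamma\|v\|\le1$ and $\Psi$ has Lipschitz constant $1/(2\gamma)$ on the unit ball around $\xi$. If also $\xi\in Z$, let $\xi^+$ be the projection of $\xi-\gamma v$ on $Z$. Then $\gamma\langle v,\xi-\xi^+\rangle\ge\|\xi-\xi^+\|^2$, and so

$$\psi(\pi;\xi^+)\ge\|\xi-\xi^+\|^2/(2\gamma). \tag{27}$$

The components of $\xi-\xi^+$ are $\gamma[v_u]_j$ and $\min\{\hat y_i,\gamma[v_y]_i\}$. Therefore (26) holds if $\|\xi-\xi^+\|\le\rho_1$, for a suitable $\rho_1=\rho/C$.

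Take $t=\rho_1^2/C$ small enough. At $(1-t)\pi^*$ we have $\hat y\ge t\hat y^\circ$. So there are $\kappa=t/C$ and a ball $\mathcal B$ of radius $t/C$ around that point on which

$$\|\pi\|\le C_0+1,\qquad\hat y_i\ge4\kappa,\qquad\psi(\pi;\xi^+)\le\rho_1^2/(16\gamma),$$

for all $i$ and for every $\xi^+$ that can arise above.

We apply the central-cut ellipsoid method to the unknown ball $\mathcal B$, treating each query point $\pi$ as follows.

1. If $\|\pi\|>C_0+1$, cut with the normal $\pi$.
2. Otherwise, evaluate $\hat y$ approximately. Either we find that $\hat y\ge0$, or we find $i$ with $\hat y_i\le3\kappa$ and cut with the affine function $-\hat y_i$.
3. If $\hat y\ge0$, evaluate $\|\xi-\xi^+\|$ approximately. Either we find that it is at most $\rho_1$ and stop, or we find that it is at least $\rho_1/2$ and cut with $\psi(\cdot\,;\xi^+)$.

By (27), the cuts in steps 2 and 3 separate $\pi$ from $\mathcal B$ with margin at least $\rho^2/C$. So they remain valid when their normals are rounded to polynomially many digits. Given such cuts, the ellipsoid method produces in polynomial time an ellipsoid that contains $\mathcal B$ and has volume below any prescribed bound of polynomial length [11, Theorem 3.2.1]. For a bound below the volume of $\mathcal B$ this is impossible, so the procedure stops earlier. $\square$

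Let $(x,y)$ and $(x',y')$ solve (14) with parameters $\varepsilon$ and $\varepsilon'$. The unregularized MCP is monotone [4, Theorem 2], so

$$0\ge\langle\varepsilon y-\varepsilon'y',y-y'\rangle\ge(\varepsilon\|y\|-\varepsilon'\|y'\|)(\|y\|-\|y'\|).$$

It follows that $y$ is determined by $\varepsilon$, and that $\|y\|$ does not decrease when $\varepsilon$ decreases. Thus the *discrepancy* $\nu(T)=\varepsilon\|y\|=\|\max\{g(x),0\}\|$ is well defined, and

$$\nu(T)\ge\nu(T-1)/2\quad\text{for all } T\ge1. \tag{28}$$

Since $\varepsilon y_i=2^{-\alpha_i}\hat y_i$, Theorem 1 also gives $\nu(T)\le C$.

**Theorem 2.** *Assume property (a) of Lemma 3. Given $T\ge0$ and a rational $\eta\in(0,1)$, one can compute, in time polynomial in $L$, $\log(T+2)$ and the length of $\eta$, a rational $\tilde\nu$ and lacunary vectors $x$ and $y\ge0$ such that $|\tilde\nu-\nu(T)|\le\eta$ and*

$$g_i(x)\le\nu(T)+\eta\ \text{ for all } i,\qquad\Theta(x,y;z)\le2^T\big(\eta-\nu(T)^2\big)\ \text{ for all } z\in\mathbb R^n. \tag{29}$$

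*Proof.* Let $(x',y',w')$, with scaled coordinates $(\xi,\omega)$, be the point of Lemma 6. By (20), (19), (22) and (26),

$$\varepsilon^2\|y'-y^*\|^2\le\langle v-v^*,\xi-\xi^*\rangle\le\langle v,\xi-\xi^*\rangle\le C\rho.$$

So $\varepsilon\|y'\|$ differs from $\nu(T)$ by at most $C\sqrt\rho$. We take $\tilde\nu$ to be a rational approximation of $\varepsilon\|y'\|$ within $\rho$.

By (21), (23), (20) and (26),

$$g_i(x')\le\varepsilon\|y'\|+\rho\,2^{\alpha_i},\qquad\varepsilon\,\Theta(x',y';z)\le C\rho+\rho\|\xi_z\|-\varepsilon^2\|y'\|^2.$$

By (23), (24) and (25), there is a number $C_1$ of type $C$ such that

$$g_i(x^\circ)\le C_1-2^{\alpha_i}/C_1,\qquad\varepsilon\,\Theta(x^\circ,y^\circ;z)\le C_1-\|\xi_z\|/C_1.$$

Put $\theta=C_1\rho$, with $\rho$ so small that $\theta\le1$, and let $(x,y)=(1-\theta)(x',y')+\theta(x^\circ,y^\circ)$. The functions $g_i$ are convex and $\Theta$ is affine in $(x,y)$. When we combine the two pairs of inequalities, $2^{\alpha_i}$ and $\|\xi_z\|$ receive the coefficient $(1-\theta)\rho-\theta/C_1\le0$. Hence

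$$g_i(x)\le\nu(T)+C\sqrt\rho,\qquad\varepsilon\,\Theta(x,y;z)\le C\sqrt\rho-\nu(T)^2.$$

It suffices to take $\rho=(\eta/C)^2$. $\square$

It remains to bound the values of $T$ that must be examined.

**Lemma 7.** *If the original VIP is feasible and $\delta\in(0,1)$, then $\nu(T)\le\delta/4$ for all $T\ge C\log(2/\delta)$.*

*Proof.* A nonempty set defined by $J$ non-strict polynomial inequalities in $k$ variables, of degree at most $D$ and with integer coefficients of at most $b$ bits, contains a point of norm at most $R$, where $\log_2R\le(b+\log_2J+1)D^{O(k)}$. See [5]. So the point in Lemma 3(b) can be taken with norm at most $R$, where $1\le\log_2R\le C$.

Let $(\bar x,\bar y,\bar w)$ be its convex combination with $(\check x,\check y,\check w)$, the latter having weight $\theta\in(0,1)$. Then $\|\max\{g(\bar x),0\}\|\le C\theta$ and $\bar y_i\ge\theta/C$. By (13), and by (7) and (11) with $\sigma=1$ and $\Delta=I$,

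$$\Theta(\bar x,\bar y;z)\le\Lambda:=(CR/\theta)^c\quad\text{for all } z.$$

Let $(x,y)$ solve MCP($T$). By (14) and convexity,

$$\Theta(\bar x,\bar y;x)=\langle y,g'(x)(x-\bar x)\rangle-\langle\bar y,g(x)\rangle\ge\varepsilon\|y\|^2-\langle y,g(\bar x)+\varepsilon\bar y\rangle.$$

Multiplying by $\varepsilon$, we obtain $\nu(T)^2\le\varepsilon\Lambda+(C\theta+\varepsilon\|\bar y\|)\nu(T)$. Therefore

$$\nu(T)\le C\theta+\varepsilon\|\bar y\|+\sqrt{\varepsilon\Lambda}.$$

Choose $\theta$ so that the first term is $\delta/8$. Since $\log_2\Lambda\le C\log(2/\delta)$ and $\|\bar y\|\le CR$, the other two terms add up to at most $\delta/8$ for the stated values of $T$. $\square$

We can now prove the main result.

**Theorem 3.** *Fix $D$. Let $F$ and $g_1,\dots,g_p$ be polynomial, with rational coefficients and degree at most $D$. Assume that $F$ is monotone on $\mathbb R^n$ and that each $g_i$ is convex on $\mathbb R^n$. Let $\delta=2^{-k}$, $k\ge1$. There is a deterministic algorithm that, in time polynomial in $L$ and $k$, either computes a lacunary $\delta$-solution, or correctly reports that the VIP is not feasible and hence has no solution.*

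*Proof.* Apply Lemma 3. If it does not report infeasibility, it suffices to treat the remaining problem. Let $\eta=\delta^2/64$, and let $\bar T$ be the bound of Lemma 7, rounded up. The length of $\bar T$ is polynomial in $L$ and $k$. Say that $T$ is *accepted* if the number $\tilde\nu$ computed in Theorem 2 is at most $\delta/2$. For an accepted $T$, (29) gives

$$g_i(x)\le\delta/2+2\eta\le\delta\quad\text{for all } i.$$

If $0$ is accepted, (29) also gives $\Theta(x,y;z)\le\eta\le\delta$, and we are done. If $\bar T$ is not accepted, then $\nu(\bar T)>\delta/4$, and the VIP is not feasible by Lemma 7.

In the remaining case, bisect $[0,\bar T]$, always keeping a rejected left endpoint and an accepted right endpoint. After $O(\log\bar T)$ applications of Theorem 2, we have an accepted $T$ such that $T-1$ is rejected. By (28),

$$\nu(T)\ge(\delta/2-\eta)/2\ge\delta/8.$$

Thus $\nu(T)^2\ge\eta$, and (29) yields $\Theta(x,y;z)\le0$ for all $z$. $\square$

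**Corollary 1.** *Fix $D$. Let $f,g_1,\dots,g_p$ be polynomials of degree at most $D$ with rational coefficients, convex on $\mathbb R^n$, and let $\delta=2^{-k}$, $k\ge1$. Assume that $\Omega\ne\emptyset$ and that $f$ is bounded below on $\Omega$. Then, in time polynomial in $k$ and in the length of the data, one can compute a lacunary vector $x$ such that*

$$g_i(x)\le\delta\ \text{ for all } i,\qquad f(x)\le\inf_{z\in\Omega}f(z)+\delta.$$

*Proof.* Apply Theorem 3, with accuracy $\delta/2$, to the constant operator $F(x,t)=(0,1)$ and the constraints $g(x)\le0$, $f(x)-t\le0$. This VIP is feasible. The computed point satisfies $g_i(x)\le\delta/2$, $f(x)\le t+\delta/2$, and $t\le f(z)+\delta/2$ for every $z\in\Omega$. $\square$

If some point satisfies all the constraints with margin $\delta$, the corollary can be applied to the functions $g_i+\delta$. It then gives a point that lies exactly in $\Omega$ and is, up to $\delta$, at least as good as every point having that margin.

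## 5 Final remarks

For the polynomial problems studied here, the size of the solutions does not prevent their approximate solution in polynomial time. Regularization determines the relevant scales, and polynomially many points of the homotopy suffice, even when the final parameter is doubly exponentially small.

The accuracy is measured by the residuals (4). We do not claim that a $\delta$-solution is close to an exact one. In a problem as sensitive as (5), the value $f(x)$ in Corollary 1 can lie far below the optimal value. Exact questions are of a different nature: the values of circuits made of additions and squarings are optimal values of convex quadratically constrained programs, and comparing them is as hard as comparing general arithmetic circuits [23]. Likewise, the algorithm may return a $\delta$-solution of a problem that has no exact solution. Unlike [21], we keep the degree fixed.

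Two questions remain. The first is whether the ellipsoid method in Lemma 6 can be replaced by a practical Newton method in the variables (18). The second concerns conic constraints. The iteration (16) contracts because $u^2\le s$ halves an exponent. A constraint $u^2\le st$ averages two unknown exponents, which is only a nonexpansive operation, so the argument does not cover general second-order cone or semidefinite programs.

## References

[1] A. A. Ahmadi, A. Chaudhry and J. Zhang [2024], Higher-order Newton methods with polynomial work per iteration, *Advances in Mathematics* 452, 109808.

[2] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis [2013], NP-hardness of deciding convexity of quartic polynomials and related problems, *Mathematical Programming* 137, pp. 453-476.

[3] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang [2025], A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

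[4] R. Andreani, J. M. Martínez and B. F. Svaiter [1999], On the regularization of mixed complementarity problems, manuscript of November 8, 1999.

[5] S. Basu and M.-F. Roy [2010], Bounding the radii of balls meeting every connected component of semi-algebraic sets, *Journal of Symbolic Computation* 45, pp. 1270-1279.

[6] E. G. Belousov and D. Klatte [2002], A Frank–Wolfe type theorem for convex polynomial programs, *Computational Optimization and Applications* 22, pp. 37-48.

[7] D. Bienstock, A. Del Pia and R. Hildebrand [2023], Complexity, exactness, and rationality in polynomial optimization, *Mathematical Programming* 197, pp. 661-692.

[8] M. B. Cohen and R. Peng [2015], $\ell_p$ row sampling by Lewis weights, *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 183-192.

[9] C. Daskalakis, G. Farina and B. H. Zhang [2026], Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863.

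[10] A. J. Goldman and A. W. Tucker [1956], Theory of linear programming, in *Linear Inequalities and Related Systems*, edited by H. W. Kuhn and A. W. Tucker, Princeton University Press, pp. 53-97.

[11] M. Grötschel, L. Lovász and A. Schrijver [1993], *Geometric Algorithms and Combinatorial Optimization*, second edition, Springer, Berlin.

[12] P. T. Harker and J.-S. Pang [1990], Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications, *Mathematical Programming* 48, pp. 161-220.

[13] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan [1980], The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics* 20, pp. 223-228.

[14] Z.-Q. Luo and S. Zhang [1999], On extensions of the Frank–Wolfe theorems, *Computational Optimization and Applications* 13, pp. 87-110.

[15] H.-J. Lüthi [1985], On the solution of variational inequalities by the ellipsoid method, *Mathematics of Operations Research* 10, pp. 515-522.

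[16] G. J. Minty [1962], Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29, pp. 341-346.

[17] V. A. Morozov [1966], On the solution of functional equations by the method of regularization, *Soviet Mathematics Doklady* 7, pp. 414-417.

[18] A. Nemirovski, S. Onn and U. G. Rothblum [2010], Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research* 35, pp. 52-78.

[19] G. Pataki and A. Touzov [2024], How do exponential size solutions arise in semidefinite programming?, *SIAM Journal on Optimization* 34, pp. 977-1005.

[20] R. T. Rockafellar [1970], On the maximality of sums of nonlinear monotone operators, *Transactions of the American Mathematical Society* 149, pp. 75-88.

[21] L. Slot, D. Steurer and M. Wiedmer [2025], Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.

[22] M. V. Solodov and B. F. Svaiter [1999], A new projection method for variational inequality problems, *SIAM Journal on Control and Optimization* 37, pp. 765-776.

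[23] S. P. Tarasov and M. N. Vyalyi [2008], Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics* 156, pp. 2070-2078.

[24] S. A. Vavasis and Y. Ye [1996], A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* 74, pp. 79-120.
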